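# Conditional Lower Bounds for Agnostic PAC-Learning on Analog Neural Nets of Arbitrary Fixed Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Maass showed that every fixed neural net $\mathcal N$ with piecewise polynomial activation functions can be learned agnostically in polynomial time by training a larger fixed net $\tilde{\mathcal N}$. We ask how far the choice of $\tilde{\mathcal N}$ can reduce the exponent of $1/\varepsilon$ in the computation time. We allow any size and depth that do not depend on $\varepsilon$ or on the bit-lengths, and any activation functions that are definable in an o-minimal structure, such as piecewise polynomials and the standard sigmoid.

Our lower bounds assume that, for some $\gamma\in(0,1]$, detecting a clique of size $K=\lceil\log^\gamma\nu\rceil$ in a graph with $\nu$ vertices takes randomized time $\nu^{\Omega(K)}$. Under this assumption a single threshold gate with $k$ inputs requires exponent $\Omega(k)$ on every such $\tilde{\mathcal N}$. For a single high order threshold gate with only four inputs, the required exponent tends to infinity with the order. We also prove, without any assumption, that every first order piecewise linear net with $k$ inputs can be learned on a fixed net with exponent $k+O(1)$, however many weights it has.

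## 1 Introduction

Maass [M] proposed to study learning on a neural net whose architecture stays fixed while the required precision grows. In order to compete with the best weight setting of a net $\mathcal N$, his algorithm trains a larger net $\tilde{\mathcal N}$ that depends only on $\mathcal N$. The computation time is polynomial in $1/\varepsilon$, but the degree of this polynomial grows with the number of weights. He closed by suggesting that better designs for $\tilde{\mathcal N}$ might permit much faster learning. We investigate how far this approach can go.

The known lower bounds leave this question open. Those of one kind keep the number $k$ of inputs fixed and require the learner to use the given architecture. Maximizing halfspace discrepancy and training one ReLU are W[1]-hard with parameter $k$ ([GKWW], [FHN]). Munteanu, Omlor and Phillips [MOP] show that finding an $\varepsilon$-optimal halfspace requires exponent $k$ under the affine degeneracy conjecture, which matches [MP], and exponent about $k/2$ under the $k$-SUM conjecture. Myrisiotis [My] gives upper and conditional lower bounds for the exact training of fixed ReLU nets. Such hardness may disappear when a few gates are added. For example, the $k$-SUM instances of [MOP] lie on $k+1$ parallel lines, and a slightly larger net can simply choose the best threshold on each line.

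Lower bounds of the other kind allow larger hypotheses, but let $k$ grow with the instance. Bhattacharyya, Ghoshal and Saket [BGS] prove that it is NP-hard to learn noisy halfspaces by functions of constantly many polynomial thresholds of constant degree. Daniely [Da] excludes arbitrary hypotheses under an average-case assumption. These statements are compatible with a learner that uses $2^{2^k}$ gates and $2^{2^k}\varepsilon^{-3}$ steps. In the setting of [M] that learner would have exponent 3.

We prove lower bounds in which $\tilde{\mathcal N}$ is chosen *after* $k$ and $\mathcal N$, with no bound on its size. Theorem 2.1 converts a fast learner for one threshold gate into a fast clique algorithm, provided that $\tilde{\mathcal N}$ is fixed and tame (Definition 1.1). Theorem 3.1 constructs a fixed $\tilde{\mathcal N}$ for which the size of a first order piecewise linear $\mathcal N$ no longer affects the exponent. In the enlargements of [M] and [BGR] it does affect the exponent. Together the two theorems give the following bounds on the best exponent over all fixed tame $\tilde{\mathcal N}$. Here $w$ is the number of programmable parameters of $\mathcal N$.

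| Net $\mathcal N$ | Lower bound, under Hypothesis 1.3 | Upper bound |
|---|---|---|
| first order, piecewise linear, $k$ inputs, able to simulate a threshold gate | $\Omega(k)$ | $k+O(1)$ |
| one threshold gate of fixed order, $k\to\infty$ | $\Omega(w)$ | $w+O(1)$ |
| one threshold gate, fixed $k\ge4$, order $\to\infty$ | $\Omega(w^{1-3/k})$ | $w+O(1)$ |

The lower bound rests on the fact that, near most points, the decision boundary of a fixed net consists of a bounded number of smooth sheets. We place the examples in tiny clusters, so that each sheet is forced to behave like a polynomial. A large net can collect a reward with each of its sheets. Hence we need a test for cliques whose soundness error can be made arbitrarily small *without increasing $k$ or the order of the gate*.

Several of our tools come from earlier work. Enumerating a short algebraic message from a prover is the method of Abboud, Rubinstein and Williams [ARW], which builds on [AW] and was extended in [KLM]. Vector-valued encodings are used in [GLRSW], and curves through several queries in [ALMSS]. Close pairs of oppositely labelled points occur in [MOP]. Our derivative estimate is of the kind used in [PW]. The upper bound adapts random sampling [Cl] and multi-level range searching [CSW].

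We use the network architectures of [M]. A gate of order $v$ applies its activation function to a polynomial of degree $\le v$ in the outputs of its predecessors. The coefficients of these polynomials are the programmable parameters $\alpha$, and $\mathcal N^\alpha:\mathbf R^k\to\mathbf R^l$ is the resulting function. Network outputs and target outputs lie in a fixed interval $[b_1,b_2]\supseteq[0,1]$ with rational endpoints. For a distribution $A$ we set $\mathrm{err}_A(h)=E_{(x,y)\sim A}\|h(x)-y\|_1$. We write $\mathbf Q_n$ for the quotients of integers with at most $n$ bits, and $[H]$ for $\{1,\dots,H\}$. Logarithms have base 2.

**Definition 1.1** *A network architecture $\tilde{\mathcal N}$ is* tame *if the map $(\alpha,x)\mapsto\tilde{\mathcal N}^\alpha(x)$ is definable in an o-minimal expansion of the real field, that is, one in which every definable subset of $\mathbf R$ is a finite union of points and intervals.*

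All nets considered in [M] are tame. So are all nets built with the standard sigmoid, $\tanh$, softplus or GELU ([Wi], [Sp]). The use of o-minimality for neural nets goes back to [MS].

**Definition 1.2** *We say that $\mathcal N$ is* learnable on $\tilde{\mathcal N}$ with exponent $e\ge0$ *if there is a randomized algorithm with the following property. Given $\varepsilon,n,s$ and independent examples from any distribution $A$ over $\mathbf Q_n^k\times(\mathbf Q_n\cap[b_1,b_2])^l$, it computes in $\varepsilon^{-e}\mathrm{poly}(n,s)$ steps rational parameters $\tilde\alpha$ such that, with probability $\ge2/3$,*

$$\mathrm{err}_A(\tilde{\mathcal N}^{\tilde\alpha})\le\varepsilon+\inf_{\alpha\in\mathbf Q_s^w}\mathrm{err}_A(\mathcal N^\alpha).$$

*We also require that the trained net can be evaluated to within $\varepsilon$ at any point of $\mathbf Q_n^k$ within the same time bound. The polynomial may depend on both nets. We write $e^*(\mathcal N)$ for the infimum of these exponents over all tame $\tilde{\mathcal N}$.*

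For piecewise polynomial nets with rational architectural parameters an evaluation takes $O(1)$ arithmetic operations. For these nets the evaluation requirement therefore does not affect the infimum.

**Hypothesis 1.3** *There are $\gamma\in(0,1]$ and $\lambda>0$ such that no randomized algorithm with bounded error decides in $O(\nu^{\lambda K})$ steps whether a graph with $\nu$ vertices has a clique of size $K=\lceil\log^\gamma\nu\rceil$.*

This is a worst-case assumption. It follows from the quasi-polynomial hardness of planted clique, from the exponential hardness of Max-Cut, and from the exponential hardness of Subset Sum. Any one of the three suffices (Remark 2.3). We do not assume the Exponential Time Hypothesis for 3-SAT, of which [My] mentions a reported refutation.

## 2 Learning a Threshold Gate on Tame Neural Nets

Let $\mathcal T_{k,v}$ consist of one gate of order $v$ with $k$ inputs and the heaviside activation function. It has $w=\binom{k+v}{v}$ programmable parameters.

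**Theorem 2.1** *Let $k\ge2$, $v\ge1$, $r=\binom{k-1+v}{v}$ and $\gamma\in(0,1]$. Suppose that $\mathcal T_{k,v}$ is learnable with exponent $e$ on some tame $\tilde{\mathcal N}$. Then a randomized algorithm with bounded error decides whether a graph with $\nu$ vertices has a clique of size $K=\lceil\log^\gamma\nu\rceil$ in*

$$\nu^{\left(\frac{20v^2(e+1)}{\gamma r}+o(1)\right)K}$$

*steps.*

The net $\tilde{\mathcal N}$ enters this bound only through $e$ and the term $o(1)$. Since $r=wk/(k+v)$ and $r\ge v^{k-1}/(k-1)!$, we obtain the following.

**Corollary 2.2** *Under Hypothesis 1.3 one has, for all $k\ge2$ and $v\ge1$,*

$$e^*(\mathcal T_{k,v})\ \ge\ \frac{\lambda\gamma}{20v^2}\binom{k-1+v}{v}-1 .$$

*This bound is $\Omega(k)$ for $v=1$, and $\Omega(w)$ for every fixed $v$. For every fixed $k\ge4$ it is $\Omega(v^{k-3})=\Omega(w^{1-3/k})$.*

**Remark 2.3** Suppose that Hypothesis 1.3 fails, and let $\lambda>0$ be arbitrary.

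a) With high probability the random graph $G(u,1/2)$ has no clique of size $3\log u$. Pad it with isolated vertices to $\nu=u^3$ and take $\gamma=1$. Then a planted clique of size $u^{1/3}$ can be detected in $u^{(9\lambda+o(1))\log u}$ steps. See [MRS] for the conjectured hardness of this problem.

b) Max-Cut with $u$ vertices, and Subset Sum with $u$ numbers of $O(u)$ bits, can be solved in $2^{(\lambda+o(1))u}$ steps by the methods of [W] and [ALW]. Both problems reduce to $2^{o(u)}$ instances of one quadratic equation over $\{0,1\}^u$ with coefficients of $O(u^{1/4})$ bits. For Subset Sum one cuts the numbers into pieces of $\lceil u^{1/4}\rceil$ bits, guesses the carries, and adds the squares of the resulting linear equations.

Split the variables into $K=\lceil u^{1/3}\rceil+1$ groups of nearly equal size. Write the quadratic as a sum with one term for each pair of groups, and guess the values of these terms. This takes $O(u^{11/12})$ bits. What remains is a $K$-clique problem on the assignments to the groups. Pad it to $\nu=2^{K^2}$ vertices and take $\gamma=1/2$.

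The proof of Theorem 2.1 uses tameness only through the next proposition. We call the last coordinate of $\mathbf R^\kappa\times\mathbf R$ vertical, and we count points as intervals.

**Proposition 2.4** *Let $(S_\alpha)$ be a family of subsets of $\mathbf R^\kappa\times\mathbf R$ that is definable in an o-minimal expansion of the real field, and let $j\ge1$. Then there is an integer $D\ge1$ such that the following holds for all $\alpha$ and all integers $H\ge1$.*

*(a) Every vertical line meets $S_\alpha$ in at most $D$ intervals.*

*(b) All but at most $DH^{\kappa-1}$ points $a\in[H]^\kappa$ are* regular *in the following sense. There are at most $D$ functions of class $C^j$ on $a+[-1,1]^\kappa$, called* sheets*, whose partial derivatives of order $\le j$ are bounded by 1 in absolute value. Every vertical segment in $(a+[-1,1]^\kappa)\times(-1,1)$ with exactly one endpoint in $S_\alpha$ meets the graph of a sheet.*

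**Proof:** We use two standard facts ([D, Chapters 3 and 7], [DM, Section 4]). First, in a definable family of subsets of $\mathbf R$ the number of intervals is uniformly bounded. This gives (a). Second, any finitely many definable sets are unions of cells of one finite cylindrical $C^j$ cell decomposition, and the fibres of such a decomposition are again cell decompositions. All constants below are independent of $\alpha$ and $H$.

Decompose $\{(\alpha,x,y):(x,y)\in S_\alpha\}$ together with the strip $|y|<1$, and pass to the fibre over $\alpha$. Let $O_0\subseteq\mathbf R^\kappa$ be the union of the open cells of the projected decomposition. Its complement has measure 0. Over each open cell, take as sheets the $O(1)$ functions whose graphs are cells in the strip. A vertical segment in the strip over this cell that avoids these graphs lies in a single cell. Hence it lies inside $S_\alpha$ or outside $S_\alpha$.

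Call a set *thin* if its intersection with $[0,H]^\kappa$ has volume $O(H^{\kappa-1})$. By Fubini's theorem, a set is thin if it meets all lines parallel to some coordinate axis in length $O(1)$.

Let $O_i$ consist of those $x\in O_0$ where all partial derivatives of order $\le i$ of all sheets have absolute value $<1$. Let $\varphi$ be a partial derivative of order $i-1$ of a sheet. The set where $|\varphi|<1$ and $\partial_t\varphi\ge1$ meets each line parallel to the $t$-th axis in $O(1)$ intervals. Each of these has length $\le2$ by the mean value theorem. The same holds for $\partial_t\varphi\le-1$. Thus $O_{i-1}\setminus O_i$ is thin for $i=1,\dots,j$.

Set $O'_0=O_j$. For $t=1,\dots,\kappa$ let $O'_t$ consist of the midpoints of those closed segments of length 2, parallel to the $t$-th axis, that lie in $O'_{t-1}$. This step removes length $O(1)$ from each line in that direction. Hence the complement of $O'_\kappa$ is thin. If $a\in O'_\kappa$, then $a+[-1,1]^\kappa$ lies in $O_j$, and by connectedness in one open cell. So $a$ is regular.

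It remains to pass from volume to lattice points. Replace Lebesgue measure on $[0,H]$ by counting measure on $[H]$, one coordinate at a time. The complement of $O'_\kappa$ meets each axis-parallel line in $O(1)$ intervals, so each replacement changes its mass by $O(H^{\kappa-1})$. ∎

**Proof of Theorem 2.1:** Put $\kappa=k-1$. Apply Proposition 2.4 with $j=3v+1$ to the family

$$S_{\alpha,\vartheta}=\{(x,y)\in\mathbf R^\kappa\times\mathbf R:\ \tilde{\mathcal N}^\alpha(x,y)>\vartheta\}.$$

With the resulting $D$, set $H=2D^2+12vD$. From now on constants may depend on $\tilde{\mathcal N},k,v,\gamma$, and $\nu$ is sufficiently large.

We use the Schwartz–Zippel lemma: a nonzero polynomial of degree $d$ vanishes on at most a fraction $d/H$ of a product of sets of size $H$. In particular, a real polynomial of degree $\le3v$ is determined by its values on any $Y\subseteq[H]^\kappa$ of density $>3v/H$. Its coefficients are fixed rational linear combinations of these values. There are only finitely many $Y$, so there is a constant integer $\Delta\ge1$ with the following property.

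(1) *If a polynomial of degree $\le3v$ takes integer values on more than a fraction $3v/H$ of $[H]^\kappa$, then its coefficients lie in $\Delta^{-1}\mathbf Z$.*

**Step 1: Encoding a clique by a polynomial.** Let a graph with $\nu$ vertices be given. Set

$$B=\lceil\sqrt K\rceil,\quad \ell=\Big\lceil\frac{\log\nu}{\log B}\Big\rceil,\quad C=\lceil K/r\rceil,\quad L=C\ell,\quad \mu=6^v v!,\quad R=\Delta\mu B\ell .$$

Choose a prime $p=\Theta(\log^2\nu)$ with $p>K^2$. Then $R=O(\log^{3/2}\nu)=o(p)$, and $p$ does not divide $\Delta$. Give the vertices distinct *codes* in $\mu\cdot\{0,\dots,B-1\}^\ell$. We view a vector $u\in\mathbf R^L$ as a sequence of blocks $u^1,\dots,u^C\in\mathbf R^\ell$.

Let $Z=\{z\in\mathbf Z_{\ge0}^\kappa:\sum z_i\le v\}$, so that $|Z|=r$. For $z\in Z$ the polynomial

$$\chi_z(x)=\binom{v-\sum x_i}{v-\sum z_i}\prod_{i=1}^\kappa\binom{x_i}{z_i}$$

has degree $v$, equals 1 at $z$, and vanishes on the rest of $Z$. Moreover $v!\,\chi_z$ has integer coefficients.

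Designate $K$ of the positions $(z,c)\in Z\times[C]$ as *used*. If the graph has a $K$-clique, write the codes of its vertices into the used positions and 0 into the others. Interpolation with the $\chi_z$ gives a polynomial map $P:\mathbf R^\kappa\to\mathbf R^L$ of degree $\le v$ such that $P^c(z)$ is the entry at position $(z,c)$. The coefficients of $P$ are multiples of $6^v$ of size $O(B)$.

**Step 2: Expressing adjacency modulo $p$.** The set

$$X=\{u\in\Delta^{-1}\mathbf Z^\ell:\ \|u\|_2^2\le\ell(\mu B)^2\}$$

contains all codes. Every $u\in X$ satisfies $\|\Delta u\|_1\le R$. Hence $|X|\le2^\ell\binom{R+\ell}{\ell}=\nu^{O(1)}$, and reduction modulo $p$ is injective on $X$.

Every function $X\to\mathbf F_p$ is given by a polynomial of degree $\le2R$. To see this, list the integers as $\omega_0,\omega_1,\omega_2,\ldots=0,1,-1,\dots$. For $u\in X$ write $\Delta u_i=\omega_{m_i}$, and consider

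$$u'\mapsto\prod_{i=1}^\ell\prod_{m<m_i}(\Delta u'_i-\omega_m).$$

This polynomial has degree $\sum m_i\le2R$. Modulo $p$ it is nonzero at $u$, and it vanishes at $u'\in X$ unless all indices of $u'$ are at least those of $u$. So these polynomials have an invertible triangular evaluation matrix on $X$.

Taking products, we compute in $\nu^{O(1)}$ steps a polynomial $E$ over $\mathbf F_p$ of degree $\le4R$ with the following values on $X\times X$. It is 0 on pairs of codes of adjacent vertices, and 1 on all other pairs. It can be evaluated anywhere in $\nu^{O(1)}$ steps.

List $Z\times Z$ as $(z_j,z'_j)$ for $j=1,\dots,r^2$. Let $\Lambda_j\in\mathbf F_p[\theta]$ be the Lagrange polynomials for the nodes $1,\dots,r^2$. Define

$$\varphi_1(\theta)=\sum_j\Lambda_j(\theta)z_j,\qquad \varphi_2(\theta)=\sum_j\Lambda_j(\theta)z'_j,$$

$$\Phi(\theta;u,\bar u)=\sum_j\Lambda_j(\theta)\sum_{c,c'}E(u^c,\bar u^{c'}).$$

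The inner sum runs over those $c,c'$ for which $(z_j,c)$ and $(z'_j,c')$ are distinct used positions. It has at most $K^2<p$ terms.

**Step 3: Advice, tests and answers.** An *advice* consists of

- integer polynomials $G_1,\dots,G_C$ on $\mathbf R^\kappa\times\mathbf R^\kappa$ of degree $\le2v$, with coefficients of absolute value $\le\log^3\nu$, such that $G_c(z,z)\le\ell(\mu B)^2$ for all $z\in Z$;
- a polynomial $M\in\mathbf F_p[\theta]$ of degree at most $d:=r^2(1+12vR)$ that vanishes at $1,\dots,r^2$.

An advice has $O(K\log\log\nu+B\ell\log p)$ bits. Since $\ell\log p=O(\log\nu)$ and $B=o(K)$, there are $\nu^{o(K)}$ advices. A clique yields the *correct advice*

$$G_c(\xi,\xi')=\langle P^c(\xi),P^c(\xi')\rangle,\qquad M(\theta)=\Phi\big(\theta;P(\varphi_1(\theta)),P(\varphi_2(\theta))\big).$$

A *test* is a tuple $(a,\theta,h_1,h_2,h_3)$ with $a,h_1,h_2,h_3\in[H]^\kappa$ and $\theta\in\mathbf F_p$. We call $a$ its *base point*. There are $T=pH^{4\kappa}$ tests. Representing $\varphi_i(\theta)$ in $\{0,\dots,p-1\}^\kappa$, we associate with a test the integer points

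$$\xi_1=\varphi_1(\theta)+ph_1,\qquad \xi_2=\varphi_2(\theta)+ph_2,\qquad \xi_3=h_3 .$$

We also associate with it the curve $x(t)$ of degree $\le3$ with $x(0)=a$ and $x(i)=\xi_i$ for $i=1,2,3$. The coefficients of this curve lie in $\frac16\mathbf Z$ and have size $O(p)$. Hence $P(x(t))$ has integer coefficients of absolute value $\le c_1Bp^v$, for an integer constant $c_1$.

An *answer* is any $q\in\mathbf Z[t]^L$ of degree $\le3v$ whose coefficients obey this bound. The number of answers is $V=(2c_1Bp^v+1)^{(3v+1)L}$. We have $\log B\sim\frac\gamma2\log\log\nu$ and $\log p\sim2\log\log\nu$. Since $(3v+1)(4v+\gamma)\le20v^2$, it follows that

$$\log V\le\Big(\frac{20v^2}{\gamma r}+o(1)\Big)K\log\nu .\tag{2}$$

For a given advice, a test *accepts* $q$ if

$$\langle q^c(i),q^c(i')\rangle=G_c(\xi_i,\xi_{i'})\quad\text{for all }c\in[C]\text{ and }i,i'\in\{1,2,3\},\tag{3}$$

$$\Phi(\theta;q(1),q(2))=M(\theta)\quad\text{in }\mathbf F_p.\tag{4}$$

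With the correct advice, every test accepts its answer $P(x(t))$.

**Claim 1.** *Fix an advice and a base point $a$. Let $\Gamma$ contain more than a fraction $6v/H$ of the tests with base point $a$, and let each $g\in\Gamma$ accept an answer $q_g$. Suppose that there are real polynomial maps $U_1,U_2,U_3$ of degree $\le3v$ such that $q_g(i)=U_i(\xi_1,\xi_2,\xi_3)$ for all $i$ and all $g\in\Gamma$, where $\xi_1,\xi_2,\xi_3$ are the points of $g$. Then the graph has a $K$-clique.*

For some $\theta$, more than a fraction $6v/H$ of the triples $(h_1,h_2,h_3)$ give tests in $\Gamma$. For this $\theta$ the points $(\xi_1,\xi_2,\xi_3)$ range over a product of sets of size $H$. By (3) and the Schwartz–Zippel lemma,

$$\langle U_i^c,U_{i'}^c\rangle=G_c(\xi_i,\xi_{i'})$$

holds identically on $\mathbf R^{3\kappa}$.

Take $i=i'$ and fix $\xi_i$. Then each coordinate of $U_i$ is a bounded real polynomial in the remaining variables, and hence constant in them. Thus $U_i$ depends only on $\xi_i$. Setting $\xi_1=\xi_2=\xi_3=\xi$ in the identities now gives $\|U_i^c(\xi)-U_{i'}^c(\xi)\|_2^2=0$. So $U_i=U(\xi_i)$ for a single polynomial map $U:\mathbf R^\kappa\to\mathbf R^L$.

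For $g\in\Gamma$ the vector $U(h_3)=q_g(3)$ is integral. By (1) the coefficients of $U$ lie in $\Delta^{-1}\mathbf Z$. Together with $\|U^c(z)\|_2^2=G_c(z,z)$ this gives $U^c(z)\in X$ for all positions $(z,c)$. It also allows us to reduce $U$ modulo $p$. The polynomial

$$\Phi\big(\theta;U(\varphi_1(\theta)),U(\varphi_2(\theta))\big)-M(\theta)$$

has degree $\le d=o(p)$, and by (4) it has more than $6vp/H$ roots. Hence it is zero.

At $\theta=j\in[r^2]$ this says that a sum of fewer than $p$ values $E(U^c(z_j),U^{c'}(z'_j))\in\{0,1\}$ vanishes modulo $p$. So all these values are 0. The used positions therefore carry the codes of $K$ pairwise adjacent vertices, which proves Claim 1.

**Step 4: The distribution of examples.** Set $\tau=\nu^{-(L+1)}$ and $\eta=\tau^{3v+1}$. For $u\in\mathbf R^L$ write $\pi(u)=\sum_{i=1}^L\nu^{-i}u_i$. For $q\in\mathbf Z[t]^L$ write $y(q)=\pi(q(\tau))$, which is linear in $q$.

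(5) *If $q\ne0$ has degree $\le3v$ and integer coefficients of absolute value $\le\nu/4$, then $|y(q)|\ge\nu\eta/2$.*

Indeed, the coefficients of $q$ are multiplied in $y(q)$ by distinct powers of $1/\nu$, each of which is at least $\nu\eta$. The first nonzero term is at least twice as large in absolute value as the sum of all later terms.

Fix an advice. For each test and each answer $q$ that it accepts, we create a *pair* of examples:

$$(x(\tau),\,y(q)+\eta)\ \text{ with target output }1,\qquad (x(\tau),\,y(q)-\eta)\ \text{ with target output }0.$$

Let $W\le TV$ be the number of pairs. We discard the advice if $W=0$. Otherwise let $A$ be the uniform distribution on these $2W$ examples, counted with multiplicity. Their bit-length is $n=O(\log^3\nu)$.

Each pair spans a vertical segment. Since $x(\tau)=a+O(p\tau)$ and $|y(q)|=o(1)$, this segment lies in $(a+[-1,1]^\kappa)\times(-1,1)$. By (5) the segments that belong to one test are disjoint. We say that a set *solves* a pair if it contains the upper point and not the lower point.

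Suppose that the graph has a $K$-clique and that the advice is correct. The set $\{(x,y):y\ge\pi(P(x))\}$ is computed by $\mathcal T_{k,v}$ with parameters of bit-length $s=O(\log^3\nu)$. For each test it solves the pair of the answer $P(x(t))$. It is closed upwards, so it makes at most one error on any other pair. Hence

$$\inf_{\alpha\in\mathbf Q_s^w}\mathrm{err}_A(\mathcal T_{k,v}^\alpha)\le\frac12-\frac T{2W}.\tag{6}$$

**Claim 2.** *If the graph has no $K$-clique, then for every advice each set $S=S_{\alpha,\vartheta}$ solves at most $T/2$ pairs.*

By Proposition 2.4(a), $S$ solves at most $D$ pairs of any one test. So the tests whose base point is not regular contribute at most $TD^2/H$ solved pairs.

Now fix a regular base point $a$ and one of its sheets $f$. Let $\Gamma$ be the set of tests $g$ with base point $a$ for which the graph of $f$ meets one of the segments of $g$. This segment is unique. Let $q_g$ be its answer, and let $\xi_g\in\mathbf Z^{3\kappa}$ be the triple of points of $g$.

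For fixed $a$, the point $x(\tau)$ is an affine function of this triple. Substitute it into the Taylor polynomial of $f$ of degree $3v$ at $a$. We obtain a real polynomial $F$ on $\mathbf R^{3\kappa}$ of degree $\le3v$. The derivatives of $f$ of order $3v+1$ are bounded by 1, so

$$|F(\xi_g)-y(q_g)|\le\eta+O\big((p\tau)^{3v+1}\big)\le p^{O(1)}\eta\qquad(g\in\Gamma).\tag{7}$$

The constants here do not depend on $\alpha$ or $\vartheta$.

Consider the matrix whose row $g\in\Gamma$ lists the values at $\xi_g$ of all monomials of degree $\le3v$. It has $O(1)$ columns and integer entries of size $p^{O(1)}$. By Cramer's rule its left kernel is spanned by integer vectors $\psi$ with $\|\psi\|_1\le p^{O(1)}$. For each such $\psi$ we have $\sum_g\psi_gF(\xi_g)=0$. Thus (7) gives

$$\Big|y\Big(\sum_g\psi_gq_g\Big)\Big|\le p^{O(1)}\eta<\nu\eta/2 .$$

The coefficients of $\sum_g\psi_gq_g$ are integers of size $p^{O(1)}\le\nu/4$. By (5) we conclude that $\sum_g\psi_gq_g=0$.

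Hence each coefficient of $q_g$, viewed as a function of $g$, is orthogonal to the left kernel and lies in the column space. In other words, on $\Gamma$ it agrees with a polynomial of degree $\le3v$ in $\xi_g$. The same then holds for $q_g(1)$, $q_g(2)$ and $q_g(3)$. By Claim 1, $\Gamma$ contains at most a fraction $6v/H$ of the tests with base point $a$.

The segment of every solved pair with a regular base point meets one of at most $D$ sheets. So $S$ solves at most $T(D^2+6vD)/H=T/2$ pairs altogether. This proves Claim 2.

Each unsolved pair causes at least one error. Furthermore $|z-b|\ge\int_0^1|\mathbf 1[z>\vartheta]-b|\,d\vartheta$ for all $z\in\mathbf R$ and $b\in\{0,1\}$. Thus, if the graph has no $K$-clique, then for every advice and all real parameters $\alpha$,

$$\mathrm{err}_A(\tilde{\mathcal N}^\alpha)\ge\frac12-\frac T{4W}.\tag{8}$$

**Step 5: The clique algorithm.** Set $\varepsilon=1/(13V)$, so that $T/(4W)>3\varepsilon$. For each advice, construct $A$ and run the learning algorithm on it. Evaluate the trained net on all $2W$ examples, which determines its error to within $\varepsilon$. Report a clique if for some advice this estimate is at most $\frac12-\frac T{2W}+2\varepsilon$.

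By (8) the algorithm never reports a clique falsely. By (6) it reports an existing clique whenever the learner succeeds for the correct advice. There are $\nu^{o(K)}$ advices, and each takes $\nu^{O(1)}V^{e+1}$ steps. The time bound now follows from (2). ∎

**Remark 2.5** The gate $\mathcal T_{k,v}$ was used only in (6). Hence the lower bound also holds for every net that can simulate this gate with a polynomial increase in the bit-length of the weights. It holds as well if the heaviside function is replaced by the ramp function $z\mapsto\min(1,\max(0,z))$. Indeed, by (5) all examples satisfy $|y-\pi(P(x))|\ge\eta$, so it suffices to multiply the weights by $1/\eta$.

## 3 Faster Learning on Larger Piecewise Linear Neural Nets

In this section we show that for first order piecewise linear nets only the number of inputs can force a large exponent.

**Theorem 3.1** *There is an absolute constant $c_0$ with the following property. For every first order network architecture $\mathcal N$ with $k$ inputs and piecewise linear activation functions there is a fixed architecture $\tilde{\mathcal N}$ of the same type on which $\mathcal N$ is learnable with exponent $k+c_0$. The learner competes even with all real parameter settings of $\mathcal N$.*

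We may apply this theorem to the $w-1$ nonconstant monomials of degree $\le v$ as inputs. The gates that read these inputs then become gates of order $v$. With Corollary 2.2 and Remark 2.5 we obtain the remaining entries of the table in section 1.

**Corollary 3.2** *One has $e^*(\mathcal T_{k,v})\le w+c_0$. Under Hypothesis 1.3, every $\mathcal N$ as in Theorem 3.1 with $k\ge2$ that simulates a first order heaviside or ramp gate on all $k$ inputs, in the sense of Remark 2.5, satisfies*

$$\frac{\lambda\gamma}{20}\,k-1\ \le\ e^*(\mathcal N)\ \le\ k+c_0 .$$

We need a form of the cutting lemma [Cl]. We include its proof in order to cover degenerate samples and bit-lengths. Call a tuple of affine functions on $\mathbf R^k$ *undecided* at $x$ if one of them is positive at $x$ and another is negative at $x$.

**Proposition 3.3** *Fix $k$. Let $m,\rho\ge2$, and let $S$ be a nonempty multiset of at most $m$ points from $\mathbf Q_n^k$. In expected time $m(\rho n\log m)^{O(1)}$ one can compute $O((\rho\log m)^k)$ tuples, each consisting of at most $k+1$ rational affine functions of bit-length $O(n)$, such that*

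*(a) every nonzero affine function is a combination, with strictly positive coefficients, of the members of one tuple;*

*(b) every tuple is undecided at no more than $|S|/\rho$ points of $S$.*

**Proof:** Draw $t=O(\rho\log m)$ random points $x$ from $S$. In the space $\mathbf R^{k+1}$ of affine functions $\beta$, form the arrangement of the hyperplanes $\beta(x)=0$ and the coordinate hyperplanes. Its closed faces are pointed cones. For each nonzero face choose a generator of one of its extreme rays. For each chain of nonzero faces output the tuple of chosen generators.

Every chain extends to a chain $F_1\subset\dots\subset F_{k+1}$ with $\dim F_i=i$. The spans of these faces are determined by an ordered list of $k$ hyperplanes. Given the spans, there are at most two choices for $F_1$, and at most two for each $F_{i+1}$ once $F_i$ is known. So there are $O(t^k)$ tuples, and they can be listed in time polynomial in $t$ and $n$.

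For (a), let $\beta\neq0$ lie in the relative interior of a face. Subtract the largest multiple of the chosen generator that leaves the difference in this face. This multiple is positive and finite, and the difference lies in a proper subface. Repeat until the difference is 0.

For (b), note that each tuple lies in one face, so it is undecided at none of the drawn points. Up to positive scaling, only $m^{O(1)}$ tuples can occur over all possible draws. A tuple that violates (b) is undecided at none of the drawn points with probability at most $\exp(-t/\rho)$. Hence (b) holds with probability $\ge1/2$ for suitable $t$. We check (b) and repeat if necessary. ∎

**Proof of Theorem 3.1:** Let $J$ be the total number of thresholds in the activation functions of the gates of $\mathcal N$. Once the linear pieces used by the preceding gates are known, the input of a gate is an affine function of $x$. Therefore each $\mathcal N^\alpha$ is computed by a binary decision tree of depth $J$, with tests "$\beta(x)\ge0$" for nonzero affine $\beta$ and with affine maps at the leaves. For a multiset $S$ of examples, let $\mathrm{opt}_j(S)$ be the infimum of the total error on $S$ over such trees of depth $j$.

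*The learning net.* Let $u$ be a large constant, to be fixed below. Our hypotheses are ternary trees of depth $\le J+u$. Each inner node holds a tuple of at most $k+1$ affine functions. It sends $x$ to its child "0" if the tuple is undecided at $x$, to its child "+" if all members are $\ge0$ at $x$, and to its child "−" otherwise. Each leaf holds an affine map, whose values are clipped to $[b_1,b_2]^l$.

One fixed net $\tilde{\mathcal N}$ computes all these hypotheses. Pad the tuples by repetition, and pad the tree to a complete one. Heaviside gates compute the signs of the affine functions, and from these the indicator $I$ of each leaf. If $z$ is a clipped output coordinate of that leaf, then

$$\max\big(0,\ z-b_1-(b_2-b_1)(1-I)\big)=I\cdot(z-b_1).$$

The corresponding output gate adds these terms to $b_1$ and clips the sum.

The loss classes of $\mathcal N$ and $\tilde{\mathcal N}$ are bounded and have finite pseudo-dimension [M, Proposition 2.5]. By [H], a sample $\zeta$ of $m=O(\varepsilon^{-2}\log(2/\varepsilon))$ examples therefore has the following property with probability $\ge9/10$. For all parameter settings of both nets, the average error on $\zeta$ is within $\varepsilon/3$ of the true error.

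*The algorithm.* Put $b=l(b_2-b_1)$ and $\rho=\lceil(3^{J+u+1}b/\varepsilon)^{1/u}\rceil$. The procedure $\mathrm{FIT}(S,j,i)$ returns a tree and a *cost*.

1. If $i=0$ or $S$ is empty, return a constant leaf with cost 0. We call this leaf *abandoned*.
2. Otherwise, if $j=0$, find by linear programming an affine map with minimal total error on $S$. Return it as a leaf, with this error as its cost.
3. Otherwise apply Proposition 3.3 to the inputs in $S$. Each tuple splits $S$ into $S^+,S^-,S^0$. For each tuple call $\mathrm{FIT}(S^+,j-1,i)$, $\mathrm{FIT}(S^-,j-1,i)$ and $\mathrm{FIT}(S^0,j,i-1)$. Return the tuple and the three subtrees with the least sum of costs, with this sum as the cost.

The learner outputs the tree of $\mathrm{FIT}(\zeta,J,u)$.

*Correctness.* We show by induction on $j+i$ that the cost of $\mathrm{FIT}(S,j,i)$ is at most $\mathrm{opt}_j(S)$. This is clear in cases 1 and 2. In case 3, consider any binary tree of depth $j$, with root test $\beta$. Choose a tuple for $\beta$ by Proposition 3.3(a). Then $\beta\ge0$ on $S^+$ and $\beta<0$ on $S^-$. So the total error of this tree is at least

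$$\mathrm{opt}_{j-1}(S^+)+\mathrm{opt}_{j-1}(S^-)+\mathrm{opt}_j(S^0).$$

By induction this sum bounds the cost that FIT obtains with the chosen tuple.

Clipping never increases an error. The output tree has at most $3^{J+u}$ abandoned leaves, and by Proposition 3.3(b) each receives at most $m/\rho^u$ examples. Together they add at most $3^{J+u}bm/\rho^u\le\varepsilon m/3$ to the total error. Hence the average error of the output on $\zeta$ exceeds that of any $\mathcal N^\alpha$ by at most $\varepsilon/3$. Its true error then exceeds that of any $\mathcal N^\alpha$ by at most $\varepsilon$.

*Computation time.* The number of calls is

$$O\big((\rho\log m)^{k(J+u)}\big)=\varepsilon^{-k-kJ/u}\,\log^{O(1)}(2/\varepsilon).$$

The linear programs and the arithmetic with costs take $O((mn)^{c_2})$ steps per call, for an absolute constant $c_2$. Proposition 3.3 adds an expected $m(\rho n\log m)^{c_3}$ steps per call, where $c_3$ depends only on $k$. Choose $u\ge kJ+c_3$. Then $\varepsilon^{-kJ/u}\rho^{c_3}=O(1/\varepsilon)$, so the expected time is at most $\varepsilon^{-k-c_0}\mathrm{poly}(n)$ for an absolute constant $c_0$. If we stop after ten times this bound, the probability of success is still at least $4/5$. ∎

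## 4 Conclusion

Under Hypothesis 1.3, the passage to a larger fixed net has quite different effects in the two settings of [M]. For first order piecewise linear nets it removes the number of weights from the exponent. If the net can simulate a threshold gate, what remains is proportional to the number of inputs. For high order nets no bound in terms of the number of inputs is possible, even with four inputs and a single gate.

Our lower bounds concern tame nets that are independent of $\varepsilon$, $n$ and $s$. We make no claim about nets that grow with these parameters. The proof also leaves open whether the exponent for high order gates is unbounded with two or three inputs, and whether Hypothesis 1.3 can be replaced by its analogue for cliques of constant size.
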